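\documentclass[acmsmall,screen,nonacm]{acmart}
\setcopyright{none}
\usepackage[ruled,vlined,linesnumbered,noend]{algorithm2e}
\DontPrintSemicolon

\newcommand\po{\mathtt{po}}
\newcommand\rf{\mathtt{rf}}
\newcommand\co{\mathtt{co}}
\newcommand\pco{\mathtt{pco}}
\newcommand\fr{\mathtt{fr}}
\newcommand\init{\mathtt{init}}
\newcommand\lastev{\mathit{last}}
\newcommand\Term{\mathit{Term}}
\newcommand\hist[1]{{\downarrow}#1}
\newcommand\tuple[1]{\langle #1\rangle}
\newcommand\visit{\textsc{Visit}}
\newcommand\dfvisit{\textsc{DfVisit}}
\newcommand\postponed{\textsc{DeclarePostponed}}
\newcommand\runsched{\textsc{RunSchedule}}

\title[A Short Proof of Optimal Stateless Model Checking under
Release-Acquire]{A Short Proof of Optimal Stateless Model Checking under the
Release-Acquire Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of a theorem of Abdulla, Atig, Jonsson,
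and Ngo on the Release-Acquire (RA) memory model. For a bounded program whose
deterministic threads communicate by reads and writes, a stateless model
checker can visit each RA-consistent combination of \emph{program order} and
\emph{read-from} relation of a terminated run exactly once, without ever
blocking, and in polynomial time per combination. We identify an event with its
causal history and branch on the next event of a single thread. One induction,
on a six-line procedure, then gives both completeness and optimality. The proof
carries over to the original pseudo-code once a \texttt{break} statement is
deleted; with that statement, the pseudo-code can miss executions. A variant
handles non-blocking read-modify-write operations. As in the original
algorithm, memory use may be exponential.
\end{abstract}

\keywords{stateless model checking, partial order reduction, weak memory
models, Release-Acquire}

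\maketitle

\section{Introduction}
\label{sec:intro}

A concurrent program may fail in just one of a vast number of executions.
\emph{Stateless model checking} (SMC)~\cite{God97} looks for such a failure by
running the program repeatedly under a controlled scheduler, and \emph{dynamic
partial order reduction} (DPOR)~\cite{FG05} lets it skip runs that are
equivalent to others. The verdict of the checker then depends on a proof that
no equivalence class has been skipped entirely.

The behavior of the threads in a run is fixed by two relations: the program
order $\po$, and the relation $\rf$ that tells which write each read observes.
Together they form the \emph{weak trace} of the run. \citet{AAJN18} presented a
DPOR algorithm for weak traces under the Release-Acquire (RA) fragment of
C/C++11~\cite{LGV16}. Their main result concerns bounded programs whose
deterministic threads read and write shared variables. It states that the
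exploration can be made \emph{sound} (it visits only RA-consistent traces),
\emph{complete} (it reaches all the terminated ones), \emph{optimal} (it
reaches none of them twice), and \emph{deadlock-free} (it abandons no branch),
at a polynomial cost per trace.

\begin{figure}[tb]
\centering
\begin{tabular}{c@{\qquad\qquad}c}
$\begin{array}{c||c||c}
t_1 & t_2 & t_3\\
\mathtt{a}:=x & \mathtt{b}:=y & y:=1\\
 & x:=1 &
\end{array}$
&
$\begin{array}{c||c||c}
t_1 & t_2 & t_3\\
\mathtt{a}:=x & \mathtt{b}:=x & \mathtt{c}:=y\\
 & & x:=1
\end{array}$
\\[5mm]
(a) & (b)
\end{tabular}
\caption{Two programs, each with four terminated weak traces. Initially
$x=y=0$.}
\label{fig:programs}
\end{figure}

Figure~\ref{fig:programs}a shows where the difficulty lies. If $t_1$ runs
first, the write $x:=1$ that it might observe does not exist yet. The checker
has to find this write later and bring it forward, together with the events on
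which it depends. It has to do so twice, since the write may follow either
$\mathtt{b}=0$ or $\mathtt{b}=1$. In larger programs such reorderings are
nested, and it is not evident that they produce every trace. \citet{AAJN18}
state completeness without proof. Proofs for later algorithms work with
sequences of events, or with graphs that record the order in which events were
inserted (see \S\ref{sec:related}).

In this paper, we prove the result without reasoning about such orders. We name
each event by its causal history, so that the two occurrences of $x:=1$ above
are different events, and a trace is a plain set. Fix a trace $\tau$ and a
thread $t$ that has not finished. The proof consists of two observations.
\begin{enumerate}
\item[(i)] Every terminated extension of $\tau$ contains exactly one next event
of $t$. Branching on this event therefore splits the task into disjoint tasks
of the same kind.
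\item[(ii)] Suppose that this event reads from a write $w$ outside $\tau$. We
can keep $w$, redirect the read to a write that $t$ has already seen, and run
the program to its end. So $w$ also occurs in a branch where $t$ reads from
$\tau$, and by induction that branch finds it.
\end{enumerate}

In summary, the whole proof consists of two elementary lemmas on RA
(\S\ref{sec:consistency}), a count of steps, and one induction
(\S\ref{sec:dpor}). It relies on no external result. It is carried out for a
six-line form of the exploration of Abdulla et al., which needs no saturated
semantics, observation sequences, or swappable flags.

Two further sections are not needed for this proof. In \S\ref{sec:original} we
transfer it to the original pseudo-code. This requires deleting one statement,
since the printed version can miss two traces of Figure~\ref{fig:programs}b. In
\S\ref{sec:rmw} we cover non-blocking read-modify-write operations. Abdulla et
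al.\ announce, but do not present, an extension to such operations and to
locks. We do not treat blocking locks.

\section{Basic Notation}
\label{sec:notation}

For a relation $R$, the notation $a\,[R]\,b$ means $\tuple{a,b}\in R$. The
inverse, the transitive closure, and the reflexive transitive closure of $R$
are $R^{-1}$, $R^+$, and $R^*$, and $R_1;R_2$ is $R_1$ followed by $R_2$. The
symbol $\bot$ marks an absent component of a tuple, and a dot marks an
arbitrary one.

\section{Model}
\label{sec:model}

The model is that of \citet{AAJN18}, with different names for events.

\paragraph{Programs}
A program has finitely many threads, each with a given initial local state, and
finitely many shared variables, initially $0$. Threads are deterministic. In
each local state, a thread is either \emph{finished} or has a unique next global
statement, which writes a given value to a variable or reads a variable. A read
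accepts any value. The next local state depends only on the current one and on
the value read, if any. The length of runs is bounded.

\paragraph{Events}
Events are defined inductively. For each variable $x$, the \emph{initializer}
$\init_x$ is a write of $0$ to $x$. Every other event is a triple
$e=\tuple{t,p,w}$ such that:
\begin{itemize}
\item $t$ is a thread, $p$ is an event of $t$ or $\bot$, and $t$ is not finished
in its state after $p$ (the state after $\bot$ being the initial one);
\item if the next statement of $t$ in that state is a write, then $w=\bot$; if
it is a read of $x$, then $w$ is a write event on $x$, called the \emph{source}
of $e$.
\end{itemize}
The event $e$ belongs to $t$ and performs that statement, a read taking the
value of its source. This determines the variable and value of $e$, and the
state of $t$ after $e$. The \emph{parents} of $e$ are those of $p$ and $w$ that
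are not $\bot$. The \emph{history} $\hist e$ is the least set that contains $e$
and all initializers and is closed under taking parents. We write
$\tau_\emptyset$ for the set of initializers, and put
$\hist\bot:=\tau_\emptyset$.

\paragraph{Traces}
A \emph{(weak) trace} is a finite set $\tau\supseteq\tau_\emptyset$ of events
that is closed under taking parents and contains, for each $t$ and $p$, at most
one event $\tuple{t,p,\cdot}$. The events of a thread $t$ in $\tau$ thus form a
sequence. We denote its last member by $\lastev_t(\tau)$, which is $\bot$ if the
sequence is empty. The relation $\po$ orders each of these sequences, and $\rf$
leads from each source to its reads. Since events are built inductively,
$\po\cup\rf$ is acyclic. We say that $t$ is finished in $\tau$ if it is finished
after $\lastev_t(\tau)$, and that $\tau$ is \emph{terminated} if all threads are
finished in it.

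\paragraph{Associating Traces with Runs}
Listing a trace with parents before children gives a run of the program.
Conversely, take a weak trace of a run in the usual form, with events named by
thread and position, and with $\po\cup\rf$ acyclic as RA requires. Renaming its
events in topological order gives a trace in our sense, and by determinism
every event keeps its variable and value. So the two forms correspond one to
one, and terminated traces correspond to terminated runs.

We let $n$ bound both the number of threads and the number of events in a
trace. In time bounds, advancing a thread to its next global statement counts
as one step.

\paragraph{Release-Acquire Semantics}
A \emph{coherence order} for $\tau$ consists of a strict total order $\co^x$ on
the writes on $x$ in $\tau$, with $\init_x$ first, for each variable $x$. We put
$\fr^x:=\rf^{-1};\co^x$.

\begin{definition}
\label{def:ra}
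A coherence order is a \emph{witness} for $\tau$ if
$\po\cup\rf\cup\co^x\cup\fr^x$ is acyclic for every $x$. A trace is
\emph{(RA-)consistent} if it has a witness.
\end{definition}

\section{Consistent Traces}
\label{sec:consistency}

In this section, we show how to test consistency, and that a consistent trace
can be both shortened and prolonged. These facts are known in other forms
(see \S\ref{sec:related}), and we include their proofs.

\subsection{Testing Consistency}

For an event $e$, let $\hat e$ be $e$ itself if $e$ is a write, and the source of
$e$ if $e$ is a read. Define
\[
F_x(\tau):=\{\tuple{w,\hat e}\mid
e\in\tau\text{ is an event on }x,\;
w\in\hist e\text{ is a write on }x,\;
w\neq\hat e\}.
\]
Intuitively, the write that $e$ performs or observes must be the newest write on
$x$ in its history.

\begin{lemma}
\label{lem:test}
A coherence order is a witness for $\tau$ iff $F_x(\tau)\subseteq\co^x$ for all
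$x$. Hence $\tau$ is consistent iff every $F_x(\tau)$ is acyclic, which can be
tested in polynomial time.
\end{lemma}
\begin{proof}
Suppose that a pair $\tuple{w,\hat e}$ contributed to $F_x(\tau)$ by an event
$e$ is not in $\co^x$. Then $\hat e\,[\co^x]\,w$, so $w$ is not an initializer,
and $w\,[(\po\cup\rf)^*]\,e\,[\co^x\cup\fr^x]\,w$ is a cycle.

Conversely, let $F_x(\tau)\subseteq\co^x$, and let $a,b$ be events on $x$. If
$a\,[(\po\cup\rf)^*]\,b$ then $\hat a\in\hist b$, so $\hat a=\hat b$ or
$\hat a\,[\co^x]\,\hat b$. If $a\,[\co^x\cup\fr^x]\,b$ then
$\hat a\,[\co^x]\,\hat b$. A cycle in $\po\cup\rf\cup\co^x\cup\fr^x$ splits into
steps of these two kinds, at least one being of the second kind. It would thus
give a cycle in $\co^x$, which is impossible.

Finally, an acyclic $F_x(\tau)$ extends to a total order. This order starts with
$\init_x$, since $\init_x$ lies in every history.
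\end{proof}

\subsection{Removing and Adding Events}

\begin{lemma}
\label{lem:closure}
Let $\tau$ be a consistent trace.
\begin{description}
\item[Restriction.] Every trace contained in $\tau$ is consistent.
\item[Extension.] If $t$ is not finished in $\tau$ and $p=\lastev_t(\tau)$, then
there is an event $e=\tuple{t,p,w}$ with $w\in\hist p\cup\{\bot\}$ such that
$\tau\cup\{e\}$ is a consistent trace.
\item[Completion.] Some terminated consistent trace contains $\tau$.
\end{description}
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:test}. Restriction holds since $F_x$ is monotone in the
trace. For Extension, fix a witness, and let $x$ be the variable that $t$
accesses next. If the access is a write, put it last in $\co^x$. If it is a read,
let $w$ be the $\co^x$-greatest write on $x$ in $\hist p$. In both cases
$\hist e=\hist p\cup\{e\}$ and $\hat e$ is the greatest write on $x$ in this
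set, so the pairs that $e$ contributes to $F_x$ lie in $\co^x$. Completion
follows by applying Extension at most $n$ times.
\end{proof}

\section{DPOR Algorithm}
\label{sec:dpor}

We now give the algorithm (\S\ref{sec:algorithm}), bound its running time
(\S\ref{sec:complexity}), illustrate it (\S\ref{sec:example}), and prove the
main theorem (\S\ref{sec:properties}).

\subsection{Algorithm}
\label{sec:algorithm}

\begin{definition}
Let $\tau$ be a consistent trace, let $t$ be a thread that is not finished in
$\tau$, and let $p=\lastev_t(\tau)$. A \emph{continuation} of $t$ after $\tau$ is
an event $e=\tuple{t,p,w}$ such that $\tau\cup\hist e$ is a consistent trace.
\end{definition}

The source of a continuation need not lie in $\tau$. To move from $\tau$ to
$\tau\cup\hist e$, the checker executes the missing events of $\hist e$, parents
first. Algorithm~\ref{alg:visit}, started on $\tau_\emptyset$, first follows the
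continuations that need no further events. It then follows those whose sources
it has met along the way.

\begin{algorithm}[t]
\KwIn{a consistent trace $\tau$.}
\lIf{$\tau$ is terminated}{output $\tau$ and \textbf{return}}
choose a thread $t$ that is not finished in $\tau$, and let
$p=\lastev_t(\tau)$\label{ln:choose}\;
$A\leftarrow$ the set of continuations $\tuple{t,p,w}$ with
$w\in\tau\cup\{\bot\}$\label{ln:A}\;
\lFor{$e\in A$}{$\visit(\tau\cup\hist e)$\label{ln:loopA}}
$B\leftarrow$ the set of continuations $\tuple{t,p,w}\notin A$ with $w$ in some
trace output during line~\ref{ln:loopA}\label{ln:B}\;
\lFor{$e\in B$}{$\visit(\tau\cup\hist e)$\label{ln:loopB}}
\caption{$\visit(\tau)$}
\label{alg:visit}
\end{algorithm}

\subsection{Complexity}
\label{sec:complexity}

\begin{lemma}
\label{lem:delay}
Algorithm~\ref{alg:visit} can be implemented with \emph{polynomial delay}: the
time before the first output, between consecutive outputs, and after the last
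output is polynomial in $n$.
\end{lemma}
\begin{proof}
A trace is determined by the number of events of each thread and, for each read,
the thread and position of its source (or the fact that it is an initializer).
This gives a unique code of polynomial length. By Lemma~\ref{lem:test}, we can
test in polynomial time whether an event is a continuation, and hence compute
$A$.

We build $B$ incrementally. When a trace is output, each call on the stack that
is at line~\ref{ln:loopA} tries the at most $n$ writes of that trace as sources.
For each continuation $e\notin A$ obtained, it inserts the code of
$\tau\cup\hist e$ into a prefix tree. This merges duplicates. Inserting or
extracting a code takes polynomial time, however large the tree is.

The stack holds at most $n+1$ calls, since their arguments grow strictly. By
Extension, $A$ is never empty, so once a call is entered, no call returns before
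the next output. Each interval in the statement therefore consists of at most
one round of insertions, $n+1$ returns, and $n+1$ calls.
\end{proof}

The sets $B$ may be exponentially large, as may the sets of schedules of
\citet{AAJN18}.

\subsection{Example}
\label{sec:example}

Consider Figure~\ref{fig:programs}a, and let the first call choose $t_1$. The only
member of $A$ reads from $\init_x$. Its recursive call outputs the two traces
with $(\mathtt{a},\mathtt{b})=(0,0)$ and $(0,1)$. In these traces, the statement
$x:=1$ gives rise to different events $w_0$ and $w_1$, since it has different
histories. Hence $B=\{\tuple{t_1,\bot,w_0},\tuple{t_1,\bot,w_1}\}$. The call for
the first member adds $y:=1$ and outputs the trace with
$(\mathtt{a},\mathtt{b})=(1,0)$. The history of the second member is already
terminated, and gives $(1,1)$.

\subsection{Properties of the DPOR Algorithm}
\label{sec:properties}

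\begin{theorem}
\label{thm:main}
For every program as in \S\ref{sec:model}, and for all choices at
line~\ref{ln:choose}, the exploration $\visit(\tau_\emptyset)$ terminates and has
the following properties.
\begin{description}
\item[Soundness.] Every trace that it visits is consistent.
\item[Completeness.] It outputs every terminated consistent trace.
\item[Optimality.] No two calls have the same terminated trace as argument.
\item[Deadlock-Freedom.] Every call on a trace that is not terminated makes a
recursive call, and so leads to an output.
\item[Efficiency.] It can be implemented with polynomial delay.
\end{description}
\end{theorem}
\begin{proof}
The arguments of all calls are consistent by the definition of a continuation,
and the traces passed between two calls are consistent by Restriction.
Deadlock-freedom holds since $A\neq\emptyset$ by Extension. Efficiency is
Lemma~\ref{lem:delay}.

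For a consistent trace $\tau$, let $\Term(\tau)$ be the set of terminated
consistent traces that contain $\tau$. The remaining properties follow from the
claim that
\begin{center}
\emph{$\visit(\tau)$ outputs each member of $\Term(\tau)$ once, outputs nothing
else, and returns.}
\end{center}
We use induction on $n-|\tau|$. If $\tau$ is terminated then
$\Term(\tau)=\{\tau\}$, and the claim holds. Otherwise, let $t$ and $p$ be as at
line~\ref{ln:choose}.

\smallskip\noindent
\emph{(i) The continuations partition $\Term(\tau)$.}
Each $\sigma\in\Term(\tau)$ contains exactly one event $e$ of the form
$\tuple{t,p,\cdot}$, since $t$ is finished in $\sigma$ but not in $\tau$. As
$\tau\cup\hist e\subseteq\sigma$, Restriction shows that $e$ is a continuation.
Thus $\Term(\tau)$ is the disjoint union of the sets $\Term(\tau\cup\hist e)$
over all continuations $e$. By the induction hypothesis, a recursive call for $e$
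lists the corresponding set without repetition. Since $A$ and $B$ are disjoint
finite sets of continuations, it remains to show that they include all of them.

\smallskip\noindent
\emph{(ii) Every continuation $e=\tuple{t,p,w}\notin A$ is in $B$.}
Removing $e$ from $\tau\cup\hist e$ leaves the trace $\rho:=\tau\cup\hist w$. It
is consistent by Restriction, and $\lastev_t(\rho)=p$, since $e$ was the only
event of the form $\tuple{t,p,\cdot}$. By Extension, there is a read
$e'=\tuple{t,p,w'}$ with $w'\in\hist p\subseteq\tau$ such that $\rho\cup\{e'\}$ is
consistent. By Restriction, $e'\in A$. By Completion, some terminated consistent
trace $\sigma$ contains $\rho\cup\{e'\}$. Then
$\sigma\in\Term(\tau\cup\hist{e'})$, so by the induction hypothesis $\sigma$ is
output during line~\ref{ln:loopA}. Since $w\in\sigma$, we get $e\in B$.
\end{proof}

\section{The Original Procedures}
\label{sec:original}

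In this section, we show that the procedures of \citet[\S4--5]{AAJN18}, after
one correction, implement Algorithm~\ref{alg:visit}. We recall them in our
notation.

\subsection{Saturated Semantics}

The \emph{saturated semantics} builds a trace one event at a time, together with
relations $\pco^x$ that always put $\init_x$ before the other writes on $x$. Let
$S_x$ be the restriction of $(\po\cup\rf\cup\pco^x)^+$ to the writes on $x$.
Suppose that a thread with last event $p$ accesses $x$ next, and let $P$ be the
set of writes on $x$ in $\hist p$. A new write is added with no further edges. A
new read may have any source $w$ that is \emph{readable}, meaning that
$w\,[S_x]\,w'$ holds for no $w'\in P$. In that case, $\pco^x$ gains an edge to $w$
from every readable member of $P\setminus\{w\}$.

\begin{lemma}
\label{lem:saturated}
Every trace $\tau$ built by these rules is consistent and satisfies
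$S_x=F_x(\tau)^+$ for all $x$. The rules allow a next event exactly when the
resulting trace is consistent. Hence they build precisely the consistent traces.
\end{lemma}
\begin{proof}
We use induction on the number of steps. A new event on $x$ has no outgoing edge,
so it does not affect the relations for other variables. A new write $e$
preserves consistency by Extension, and adds $P\times\{e\}$ to both relations,
up to transitivity. A new read from $w$ adds $(P\setminus\{w\})\times\{w\}$ to
$F_x$. All these pairs end in $w$, so they close a cycle exactly when $w$ is not
readable. The readable members of $P$ are its $S_x$-maximal members, so the edges
added by the rule give the same transitive closure as these pairs. Finally, by
Restriction, every consistent trace can be built by adding parents first.
\end{proof}

\subsection{Schedules}

If some thread can write, the procedure \dfvisit{} adds such a write, recurses,
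and then calls \postponed{} on the write. Otherwise it selects a read $r$, empties
the set of \emph{schedules} of $r$, and marks $r$ as \emph{swappable}. A first loop
recurses on each readable source for $r$. A second loop passes each schedule of
$r$ to \runsched, which executes its events, marks its reads as not swappable,
and resumes \dfvisit.

Given a write $w$, \postponed{} scans the current execution backwards for
swappable reads $r\notin\hist w$ of the same variable. For such an $r$, it forms
the schedule consisting of the events of $\hist w$ executed after $r$, followed by
$r$ redirected to $w$. It stores this schedule for $r$, unless one with the same
events is already stored.

As printed, the scan ends at the first such $r$, because of the \texttt{break} at
line~11 of Algorithm~2 of \citet{AAJN18}. This can lose traces. In
Figure~\ref{fig:programs}b, let \dfvisit{} select the reads of $t_1$, $t_2$, and
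$t_3$ in this order, and then $x:=1$. The scan stores a schedule for
$\mathtt{b}:=x$ and stops. Running that schedule executes $x:=1$ again, but
\runsched{} does not call \postponed. So $\mathtt{a}:=x$ never receives a
schedule, and both traces with $\mathtt{a}=1$ are missed. This observation is
about the pseudo-code only; we make no claim about the tool \textsc{Tracer}.

\begin{theorem}
\label{thm:original}
With the \texttt{break} deleted, \dfvisit{} has all the properties in
Theorem~\ref{thm:main}, where a call on a terminated trace counts as an output.
\end{theorem}
\begin{proof}
We show by induction on $n-|\tau|$ that a call of \dfvisit{} on $\tau$ makes,
directly or through \runsched, the same recursive calls as $\visit(\tau)$ with the
same choices of threads. This is clear if it selects a write. Suppose that it
selects a read $r$ of $x$ by a thread $t$ with last event $p$. By
Lemma~\ref{lem:saturated}, the first loop is line~\ref{ln:loopA}. Schedules for
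$r$ are stored only during this loop. The schedule for a write $w$ leads from
$\tau$ to $\tau\cup\hist e$, where $e=\tuple{t,p,w}$ and $w\notin\tau$, and at most
one schedule is kept for each $e$. We check that these events $e$ are exactly the
continuations outside $A$, which by step~(ii) form the set $B$.

Suppose that a schedule is stored for $w$. The trace $\tau\cup\hist w$ is
consistent by Restriction, and does not contain $r$. In this trace $w$ is not a
parent, so no pair of $F_x$ starts at $w$. The pairs contributed by $e$ end in $w$,
and therefore close no cycle. Thus $e$ is a continuation, and
Lemma~\ref{lem:saturated} allows the schedule to be run.

Conversely, let $e=\tuple{t,p,w}\in B$, so that $w$ is executed during the first
loop. A schedule that is run within this loop was also formed within it, from
writes executed earlier in the loop. So the first execution of $w$ in the loop is
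by \dfvisit, which then calls \postponed{} on $w$ before the loop ends. Since $e$
is a continuation, $r\notin\hist w$. The scan reaches $r$, and the schedule is
stored.

The proof of Lemma~\ref{lem:delay} still applies, as each call runs \postponed{}
at most once, at the cost of at most $n$ insertions into prefix trees.
\end{proof}

\section{Read-Modify-Write Operations}
\label{sec:rmw}

We now allow statements that atomically read a variable and write a function of
the value read. They do not block, that is, they accept any value. The resulting
event $e$ is an \emph{update}: it has a source, but otherwise counts as a write,
so $\hat e=e$. A compare-and-swap that fails is an ordinary read. As is standard
for RA~\cite{LGV16}, a witness must now also place each update immediately after
its source. Edges of $\fr^x$ are then needed only from ordinary reads.

\paragraph{Consistency}
The proof of Lemma~\ref{lem:test} still shows that the acyclicity condition
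amounts to $F_x(\tau)\subseteq\co^x$. In a consistent trace, no two updates share
a source. When this holds, $\rf$ arranges the writes on $x$ into disjoint chains,
which must be intervals of $\co^x$. A witness then exists iff, for every $x$, the
pairs of $F_x(\tau)$ within a chain point forward and the other pairs induce an
acyclic graph on the chains. This is again a polynomial test.

Restriction holds, since a witness can be restricted to a smaller trace.
Extension holds with $w\in\tau\cup\{\bot\}$ in place of
$w\in\hist p\cup\{\bot\}$: if the new event reads, take the $\co^x$-last write of
$\tau$ as its source, and if it writes, put it last in $\co^x$. Completion follows.

\paragraph{Algorithm}
We replace lines~\ref{ln:loopA}--\ref{ln:loopB} by a loop over a growing set $Q$,
initially $A$. For each $e\in Q$, we call $\visit(\tau\cup\hist e)$ once. Whenever
such a call outputs a trace $\sigma$, we add to $Q$ all continuations
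$\tuple{t,p,w}$ such that the \emph{parents} of $w$ lie in $\sigma$.

\begin{theorem}
\label{thm:rmw}
For programs as in \S\ref{sec:model} extended with non-blocking
read-modify-write operations, the modified algorithm has all the properties in
Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
An output gives at most $n(n+1)^2$ candidates for $w$, each found by advancing one
thread by one statement, so the proof of Lemma~\ref{lem:delay} applies. The set
$Q$ is finite, since there are finitely many traces. In the proof of
Theorem~\ref{thm:main}, only step~(ii) changes.

We show that every continuation $e=\tuple{t,p,w}$ enters $Q$, by an inner
induction on $|\tau\cup\hist e|$. We may assume that $e\notin A$, so that $w$ is an
event outside $\tau$. Removing both $e$ and $w$ from $\tau\cup\hist e$ leaves a
consistent trace $\rho\supseteq\tau$ with $\lastev_t(\rho)=p$. By Extension,
$\rho\cup\{e'\}$ is a consistent trace for some $e'=\tuple{t,p,\cdot}$. By
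Restriction, $e'$ is a continuation after $\tau$, and
\[
|\tau\cup\hist{e'}|\le|\rho|+1<|\tau\cup\hist e|.
\]
So $e'$ enters $Q$. By Completion and the outer induction hypothesis, the call for
$e'$ outputs a trace that contains $\rho$, and hence the parents of $w$. So $e$
enters $Q$.
\end{proof}

\section{Related Work}
\label{sec:related}

The statement of Theorem~\ref{thm:main}, the strategy of trying existing writes
before postponed ones, and the storage of schedules in a tree are due to
\citet{AAJN18}. Our contribution is the reformulation over histories and the
proof that it permits, together with the correction in \S\ref{sec:original} and
the argument in \S\ref{sec:rmw}. Schedules were later used for sequential
consistency~\cite{AAJLNS19} and for transactional programs~\cite{AAGKT22}. The
latter work proves completeness in appendices, through auxiliary relations and
lemmas on observation sequences. In our proof, steps~(i) and~(ii) take the place
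of that development.

\textsc{GenMC}~\cite{KRV19} is sound, complete, and optimal for a class of memory
models that includes RA, and supports read-modify-write operations. Restriction
and Extension are versions of its prefix-closedness and extensibility
conditions. Reading from the thread's own history is the causal extensibility of
\citet{BER23}. \textsc{TruSt}~\cite{KMGV22}, which is formalized in Coq, and the
algorithms of \citet{BER23} also achieve polynomial space, a guarantee that
neither \citet{AAJN18} nor we provide. All these algorithms record the order in
which events were added, and a revisit may delete events, so their proofs must
follow an execution through successive revisits. In Algorithm~\ref{alg:visit},
arguments only grow, and the task of a call depends on its argument alone. This
is why a single induction suffices.

Naming events by their histories comes from unfoldings and event
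structures~\cite{NPW81}. \citet{RSSK15} combined it with DPOR for Mazurkiewicz
traces, and our candidate writes in \S\ref{sec:rmw} resemble their conflicting
extensions. A call of their algorithm visits the maximal configurations that
contain one set of events and avoid another. The second set leads to a search for
so-called alternatives, which is NP-complete in general~\cite{NRSCP18}. By
branching over all continuations of one thread, we need no such set. Induction on
the remaining length of an execution is itself a familiar device in completeness
proofs (e.g.,~\cite{ACPPT21}).

Lemma~\ref{lem:test} and its extension to updates are forms of the writes-before
criterion of \citet{LV15}. \citet{TACKMP23} give much faster consistency tests
than the one that we use.

\section{Conclusions and Future Work}
\label{sec:conclusions}

We have derived optimal exploration of weak traces under RA from a partition by
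the next event of one thread, and from the fact that redirecting a read exposes
its source in another branch. The proof of Theorem~\ref{thm:main} uses RA only
through Lemma~\ref{lem:closure} and the polynomial consistency test. It would be
interesting to find equally short arguments for exploration in polynomial space,
and for blocking locks, where Extension fails.

\begin{thebibliography}{99}

\bibitem[Abdulla et~al.(2018)]{AAJN18}
P.~A. Abdulla, M.~F. Atig, B.~Jonsson, and T.~P. Ngo. 2018.
Optimal Stateless Model Checking under the Release-Acquire Semantics.
\emph{Proc. ACM Program. Lang.} 2, OOPSLA, Article 135. arXiv:1808.00843.
References to the text and pseudo-code are to the arXiv version.

\bibitem[Abdulla et~al.(2019)]{AAJLNS19}
P.~A. Abdulla, M.~F. Atig, B.~Jonsson, M.~L{\aa}ng, T.~P. Ngo, and K.~Sagonas.
2019. Optimal Stateless Model Checking for Reads-From Equivalence under
Sequential Consistency. \emph{Proc. ACM Program. Lang.} 3, OOPSLA.

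\bibitem[Abdulla et~al.(2022)]{AAGKT22}
P.~A. Abdulla, M.~F. Atig, A.~Gupta, S.~Krishna, and O.~Tuppe. 2022.
Optimal Stateless Model Checking of Transactional Programs under Causal
Consistency. arXiv:2211.09020.

\bibitem[Agarwal et~al.(2021)]{ACPPT21}
P.~Agarwal, K.~Chatterjee, S.~Pathak, A.~Pavlogiannis, and V.~Toman. 2021.
Stateless Model Checking under a Reads-Value-From Equivalence. In \emph{CAV}.
arXiv:2105.06424.

\bibitem[Bouajjani et~al.(2023)]{BER23}
A.~Bouajjani, C.~Enea, and E.~Rom\'an-Calvo. 2023.
Dynamic Partial Order Reduction for Checking Correctness against Transaction
Isolation Levels. \emph{Proc. ACM Program. Lang.} 7, PLDI, Article 129.

\bibitem[Flanagan and Godefroid(2005)]{FG05}
C.~Flanagan and P.~Godefroid. 2005.
Dynamic Partial-Order Reduction for Model Checking Software. In \emph{POPL}.

\bibitem[Godefroid(1997)]{God97}
P.~Godefroid. 1997.
Model Checking for Programming Languages using VeriSoft. In \emph{POPL}.

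\bibitem[Kokologiannakis et~al.(2019)]{KRV19}
M.~Kokologiannakis, A.~Raad, and V.~Vafeiadis. 2019.
Model Checking for Weakly Consistent Libraries. In \emph{PLDI}.

\bibitem[Kokologiannakis et~al.(2022)]{KMGV22}
M.~Kokologiannakis, I.~Marmanis, V.~Gladstein, and V.~Vafeiadis. 2022.
Truly Stateless, Optimal Dynamic Partial Order Reduction.
\emph{Proc. ACM Program. Lang.} 6, POPL, Article 49.

\bibitem[Lahav et~al.(2016)]{LGV16}
O.~Lahav, N.~Giannarakis, and V.~Vafeiadis. 2016.
Taming Release-Acquire Consistency. In \emph{POPL}.

\bibitem[Lahav and Vafeiadis(2015)]{LV15}
O.~Lahav and V.~Vafeiadis. 2015.
Owicki-Gries Reasoning for Weak Memory Models. In \emph{ICALP}.

\bibitem[Nguyen et~al.(2018)]{NRSCP18}
H.~T.~T. Nguyen, C.~Rodr\'{\i}guez, M.~Sousa, C.~Coti, and L.~Petrucci. 2018.
Quasi-Optimal Partial Order Reduction. In \emph{CAV}. arXiv:1802.03950.

\bibitem[Nielsen et~al.(1981)]{NPW81}
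M.~Nielsen, G.~Plotkin, and G.~Winskel. 1981.
Petri Nets, Event Structures and Domains, Part~I.
\emph{Theoretical Computer Science} 13, 85--108.

\bibitem[Rodr\'{\i}guez et~al.(2015)]{RSSK15}
C.~Rodr\'{\i}guez, M.~Sousa, S.~Sharma, and D.~Kroening. 2015.
Unfolding-based Partial Order Reduction. In \emph{CONCUR}. arXiv:1507.00980.

\bibitem[Tun\c{c} et~al.(2023)]{TACKMP23}
H.~C. Tun\c{c}, P.~A. Abdulla, S.~Chakraborty, S.~Krishna, U.~Mathur, and
A.~Pavlogiannis. 2023.
Optimal Reads-From Consistency Checking for C11-Style Memory Models.
\emph{Proc. ACM Program. Lang.} 7, PLDI, Article 137.

\end{thebibliography}

\end{document}
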